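\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{How Far Can the Adaptive Robust Lower Bound Be Raised?\\ Asymptotically Sharp Bounds on Bayes Factors\\ for a Simple Null Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Robust Lower Bound (ARLB) of Pericchi and P\'erez turns a $p$-value, a sample size $n$ and a dimension $q$ into odds. It grows like $(n/\log n)^{q/2}$, whereas regular Bayes factors grow like $n^{q/2}$, so it appears to leave much room for improvement. We show that, as a bound over models as well as priors, it leaves almost none.

We consider i.i.d.\ data, a simple null hypothesis, and the $p$-value whose test statistic is the Bayes factor. We minimize the Bayes factor at a given $p$ over all models of Hellinger entropy dimension $q$ with uniformly testable distant alternatives, and over all priors obeying the same bound on mass near the null as the intrinsic prior for a normal mean. The minimum is subject to a weakened form of the Sellke--Bayarri--Berger shape condition. As $n\to\infty$, uniformly for $\exp(-n^{1/6})\le p\le1/e$ and for each $q\ge2$, it is equivalent to the ARLB with $-\log p$ replaced by $q/2-\log p$. All the other terms, including the constant, are exact. For $q=1$ it is half of the ARLB with $-\log p$ replaced by $1-\log p$.

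We also solve the problem without the shape condition, and give one fixed normal model and prior whose Bayes factor grows at the rate $(n/\log n)^{q/2}$. The logarithm disappears when the dimension is bounded locally.
\end{abstract}

\section{A Lower Bound in Search of a Class}

\begin{quote}
\textit{\ldots it will seldom matter appreciably to further procedure if [the Bayes factor] is wrong by as much as a factor of 3.}\hfill(Harold Jeffreys, 1961)
\end{quote}

A published test often leaves its reader with three numbers: a $p$-value, a sample size and a number of parameters. Many authors have asked what these numbers say about the Bayes factor $B_{01}$ in favor of the null hypothesis. The contributions closest to ours are the following.

\begin{itemize}
\item Edwards, Lindman and Savage (1963) and Berger and Sellke (1987) minimized $B_{01}$ over classes of priors in a given model. Held and Ott (2018) review how such minima depend on sample size and dimension.
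\item Vovk (1993) and Sellke, Bayarri and Berger (2001) obtained the Robust Lower Bound $B_{01}\ge-ep\log p$ for $p\le1/e$. The latter authors showed that it holds, for the Bayes factor based on $p$, in any model where $-\log p$ has a decreasing failure rate under the alternative. It does not involve $n$.
\item Kline (2022) obtained minima that depend on $n$ by restricting the strength of the prior. Betancourt, Clare and Pericchi (2026) bound intrinsic Bayes factors by optimizing over training samples. For a normal mean their bound is $\sqrt n\,e^{-z^2/2}$, the value given by BIC (Schwarz, 1978).
\item Wagenmakers (2022), Velidi et al.\ (2025) and Aust, Pawel and Wagenmakers (2026) develop Jeffreys's approximation of $B_{01}$ from $p$ and $n$. Its justification rests on asymptotic normality.
\end{itemize}

Pericchi and P\'erez (2017) sought a formula as general as the Robust Lower Bound that also responds to the sample size. For i.i.d.\ data their \emph{Adaptive Robust Lower Bound} is
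\begin{equation}\label{arlb}
O_L(p,q,n)=-p\log p\;\Gamma(q/2)\left[\frac{2n}{\chi^2_p(q)+q\log n}\right]^{q/2},
\end{equation}
where $\chi^2_p(q)$ is the upper $p$ quantile of the chi-square distribution. V\'elez, P\'erez and Pericchi (2022) adapted it to conservative $p$-values and to linear models.

\subsection{Of what is the ARLB a lower bound?}

Formula (\ref{arlb}) was derived by stabilizing $-ep\log p$ along the adaptive significance levels of P\'erez and Pericchi (2014). The derivation involves no class of Bayes factors over which a minimum is taken. At fixed $p$ the formula falls short of a regular Bayes factor by a factor of order $(\log n)^{q/2}$, and one might suspect that the logarithm is an artifact.

We specify a class in terms of dimension and prior mass, and compute its smallest Bayes factor. The bracket in (\ref{arlb}) reappears exactly, for the following reason. With $n$ observations a model of dimension $q$ contains up to about $n^{q/2}$ distinguishable alternatives. A test of level $p$ that searches among them is sure to detect one at divergence $D$ from the null only when
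\[
nD>\log(1/p)+\log n^{q/2}\approx\tfrac12\left[\chi^2_p(q)+q\log n\right].
\]
The smallest Bayes factor is governed by the prior mass of the alternatives that escape detection.

Tests built from Hellinger coverings go back to Le Cam (1973) and Birg\'e (see Birg\'e, 2013). Ghosal, Ghosh and van der Vaart (2000) applied them to posteriors, and McVinish, Rousseau and Mengersen (2009) used prior mass near the null to control Bayes factors. From that work one would expect some lower bound of order $(n/\log n)^{q/2}$. Our contribution is the dependence on $p$, the exact constant, and the examples that attain them. The same order occurs for Bayes risks in regular models (Rubin and Sethuraman, 1965), but there the logarithm comes from a level that decreases with $n$. Here it is present at a fixed level.

\section{The Sharp Adaptive Lower Bound}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$. We test $H_0:P=P_0$ against $H_1:P\in\cP$, where $\cP$ is a dominated family with jointly measurable densities and a proper prior $\Pi$. We call $(P_0,\cP,\Pi)$ a \emph{problem}. Put $m_0=P_0^n$ and $m_1=\int P^n\,\Pi(dP)$, and let $B_{10}=1/B_{01}$ be the likelihood ratio of $m_1$ to $m_0$. Throughout,
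\[
a=q/2,\qquad y=-\log p,\qquad L=y+a\log n .
\]

A $p$-value must be tied to the data in some way before it can bound $B_{01}$. Following Good (1992), we take $p_{val}$ to be the null upper tail area of $B_{10}$, with ties broken at random. This is the usual $p$-value whenever $B_{10}$ is an increasing function of the usual continuous test statistic. For $t\ge0$ define
\[
Q(t)=\inf\{b\ge0:m_0(B_{10}>b)\le e^{-t}\},\qquad F(t)=\int_0^te^{-u}Q(u)\,du .
\]
Then $B(p)=1/Q(y)$ is the value of $B_{01}$ when $p_{val}=p$, and $F$ is the distribution function of $-\log p_{val}$ under $m_1$. By the Neyman--Pearson lemma, $F(t)$ is also the smallest prior average of the Type II error among tests of level $e^{-t}$.

Let $\rho(P,P')=\int\sqrt{dP\,dP'}$, and let $h(P,P')=\sqrt{2-2\rho(P,P')}$ be the Hellinger distance. Write $h(P)=h(P,P_0)$. We measure effect size by the R\'enyi divergence $D(P)=-2\log\rho(P,P_0)$. Since $v\le-\log(1-v)\le v/(1-v)$,
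\begin{equation}\label{hD}
h^2\le D,\qquad\text{and}\qquad D\le h^2(1+h^2)\ \text{ when }h\le1 .
\end{equation}

\begin{definition}
Fix an integer $q\ge1$ and constants $A\ge1$, $K>0$, $s\in[1,\infty]$. Let $\underline B_n(p)$ be the infimum of $B(p)$ over all problems satisfying the following conditions.
\begin{itemize}
\item[(C1)] \emph{Dimension.} For $0<\eps\le1$, the set $\{P\in\cP:h(P)\le1\}$ is covered by at most $A\eps^{-q}$ closed Hellinger balls of radius $\eps$, centered at probability laws.
\item[(C2)] \emph{Distant alternatives.} Some test has Type I error, and Type II error at every $P\in\cP$ with $h(P)>1$, at most $Ae^{-n/A}$.
\item[(C3)] \emph{Prior mass.} $\Pi(D\le\delta)\le K\delta^{q/2}$ for all $\delta>0$.
\item[(C4)] \emph{Shape.} $F(t)/t^s$ is nonincreasing for $t\ge1$. When $s=\infty$ this condition is dropped.
\end{itemize}
\end{definition}

Condition (C1) holds, for some $A$, whenever the model is Hellinger--Lipschitz in a parameter ranging over a bounded subset of $\mathbb R^q$. A decreasing failure rate makes $F$ concave, so the assumption of Sellke et al.\ implies (C4) for every $s\ge1$.

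\begin{theorem}\label{main}
Fix $q,A,K,s$. As $n\to\infty$,
\begin{equation}\label{sharp}
\underline B_n(p)=(1+o(1))\,\frac pK\left(1-\frac{\log p}s\right)\left[\frac{2n}{\chi^2_p(q)+q\log n}\right]^{q/2},
\end{equation}
uniformly for $1/n\le p\le1/e$. If $s\ge q/2$, this holds uniformly for $\exp(-n^{1/6})\le p\le1/e$.
\end{theorem}

\begin{proof} See Appendix A. \end{proof}

The normal model of Section \ref{normal} supplies reference values for the two constants:
\[
K_q=\frac1{\Gamma(q/2+1)},\qquad s_q=\max(1,q/2).
\]
With these values, Theorem \ref{main} reads
\begin{equation}\label{ratio}
\frac{\underline B_n(p)}{O_L(p,q,n)}=(1+o(1))\times
\begin{cases}
1+q/(2y),&q\ge2,\\[2pt]
(1+1/y)/2,&q=1.
\end{cases}
\end{equation}
For $q\ge2$, therefore, the ARLB is asymptotically a true lower bound over this class. \emph{It can be raised by changing $-\log p$ into $q/2-\log p$, and no further.} For $q=1$ and $p<1/e$ it is too large by a factor below two, and the sharp formula is
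\[
p(1-\log p)\sqrt{\frac{\pi n}{2\,[\chi^2_p(1)+\log n]}}\,.
\]
If (C4) is dropped, the factor on the right of (\ref{ratio}) becomes $q/(2y)$. The term $-\log p$ in the ARLB thus depends on a shape assumption, while its dependence on $n$ does not. Table \ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$p$&$q=1$&$q=2$&$q=3$&$q=1$ without (C4)\\
\hline
0.05&0.667&1.334&1.501&0.167\\
0.01&0.609&1.217&1.326&0.109\\
0.005&0.594&1.189&1.283&0.094\\
0.001&0.572&1.145&1.217&0.072\\
\hline
\end{tabular}
\caption{Limit of $\underline B_n(p)/O_L(p,q,n)$ for $K=K_q$. The last column has $s=\infty$ and the others have $s=s_q$.}
\label{tab}
\end{table}

\subsection{Examples}

\subsubsection{A normal mean with a symmetric unimodal prior}\label{normal}

Let $P_\theta=N(\theta,I_q)$ and test $\theta=0$. Suppose that the prior density is a nonincreasing function of $|\theta|$ and is at most $(4\pi)^{-q/2}$. This is the height of the intrinsic prior $N(0,2I_q)$, which Pericchi and P\'erez use for $q=1$. The Bayes factor $B_{10}$ increases with $|\bar X|$, so $p_{val}$ is the usual chi-square $p$-value. We check that all these problems belong to the class with $A=4^q$, $K=K_q$ and $s=s_q$.

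Here $D(P_\theta)=|\theta|^2/4$ and $h(P_\theta,P_{\theta'})\le|\theta-\theta'|/2$. By (\ref{hD}), $h(P_\theta)\le r\le1$ implies $|\theta|\le\sqrt8\,r$. A volume comparison covers this set by at most $(4r/\eps)^q$ Hellinger balls of radius $\eps\le r$, which gives (C1). If $h(P_\theta)>1$ then $|\theta|>2$, and the test that rejects for $|\bar X|>1$ has both errors at most $\Pr(\chi^2_q\ge n)\le2^{a}e^{-n/4}$. This gives (C2). The ball $|\theta|\le2\sqrt\delta$ has volume $K_q(4\pi\delta)^a$, which gives (C3). For the intrinsic prior no smaller $K$ will do.

Under $m_1$ the density of $\sqrt n\bar X$ is a convolution of radially nonincreasing densities, so it is radially nonincreasing. Hence $m_1(\sqrt n|\bar X|\le r)/r^q$ is nonincreasing in $r$. Let $t=-\log\Pr(\chi^2_q>r^2)$. Log-concave densities have log-concave survival functions, so $t$ is convex in $r^2$ if $q\ge2$, and convex in $r$ if $q=1$. It vanishes at $r=0$. Thus $r^q/t^{s_q}$ is nonincreasing, and (C4) follows.

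\subsubsection{One nonzero mean among many}

Let each observation be an infinite sequence of independent normal coordinates with unit variance. Under $P_0$ all means are zero. Under $P_k$ the $k$th mean is $\theta_k$ and the others are zero, where
\[
\theta_k=2(Kk)^{-1/q},\qquad \Pi(\{P_k\})=\pi_k=\frac1{k(k+1)},\qquad k=1,2,\dots
\]
Nothing here depends on $n$ or $p$. Since $D(P_k)=(Kk)^{-1/a}$ and $\sum_{j\ge k}\pi_j=1/k$, condition (C3) holds. Fewer than $\eps^{-q}/K$ alternatives lie outside the Hellinger ball of radius $\eps$ about $P_0$. Those with $h>1$ have $k<1/K$ and $\theta_k>2$, and are detected by checking whether one of these sample means exceeds $1$. So (C1) and (C2) hold with $A=2+1/K$. We make no claim about (C4).

\begin{theorem}\label{fixed}
In this problem, in probability under $H_0$,
\[
B_{01}=(1+o(1))\,\frac1K\left[\frac{4n}{q\log n}\right]^{q/2}.
\]
The same equivalence holds for $B(p)$ at each fixed $p\in(0,1)$.
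\end{theorem}

\begin{proof} See Appendix B. \end{proof}

The conclusion does not depend on our choice of test statistic. For any $p$-value that is uniform under $H_0$, the ARLB has the same order in null probability as this Bayes factor. A calibration of the BIC form $b(p)\,n^{q/2}$ is too large by a factor of order $(\log n)^{q/2}$.

\subsubsection{The least favorable case: shifted exponential distributions}

The constant in (\ref{sharp}) is attained by combining two shifts. One is hidden among $M$ coordinates. It increases the divergence from the null while leaving the null behavior of the Bayes factor almost unchanged. The other is in a known coordinate, and lets us prescribe the quantile function $Q$.

For $1\le y\le n^{1/6}$ put
\[
\eta=(\log n)^{-3},\quad J=\lceil y/\eta\rceil,\quad
M=\left\lfloor\frac{(n/L)^a}{J+1}\right\rfloor,\quad
\mu=y\eta^{-3},\quad \ell=\log(M/\mu).
\]
For large $n$ we have $M/\mu\ge n^{1/12}(\log n)^{-13}$ and $\ell=a\log n-O(\log L)$. Uniformly in $y$, then,
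\begin{equation}\label{ell}
\ell\to\infty,\qquad \ell\le a\log n-1,\qquad y+\ell\sim L .
\end{equation}

\begin{lemma}\label{build}
Let $n$ be large, and let $\nu$ be a measure on $[0,y]$ with
\begin{equation}\label{budget}
\nu[0,t]\le K\{(t+\ell)/n\}^a\qquad(t\ge0).
\end{equation}
Put $V(t)=\int_{[0,t]}e^u\,\nu(du)$, with $V(t)=0$ for $t<0$. There is a problem satisfying (C1)--(C3) with $A=1$ for which, for all $t\ge0$,
\begin{equation}\label{sand}
(1-\eta)V(t-2\eta)\le Q(t)\le e^\eta\{1+\eta\max(1,t/y)\}\,V(t+\eta).
\end{equation}
\end{lemma}

\begin{proof}
Under $P_0$ let $X=(X^0,\dots,X^M)$ have independent standard exponential coordinates. For $u\in\{0,\eta,\dots,J\eta\}$ and $1\le j\le M$, let $P_{u,j}$ add $u/n$ to $X^0$ and $\ell/n$ to $X^j$. Let $\tilde\nu$ be the image of $\nu$ under rounding up to a multiple of $\eta$. Give $P_{u,j}$ prior mass $\tilde\nu(\{u\})/M$. These masses total at most $K(L/n)^a<1$. Put the rest on one law $P_*$ singular to $P_0$.

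Direct integration gives $D(P_{u,j})=(u+\ell)/n\le L/n$, and $D(P_*)=\infty$. Since $\tilde\nu[0,t]\le\nu[0,t]$, (C3) follows from (\ref{budget}). If $\eps^2\ge L/n$, one ball about $P_0$ covers all the $P_{u,j}$. Otherwise their number is $(J+1)M\le(n/L)^a\le\eps^{-q}$. This proves (C1). Condition (C2) holds because $P_*$ can be detected without error.

Under $m_0$ the variables $T_j=n\min_iX_i^j$ are independent standard exponentials. The likelihood ratio of $P_{u,j}$ is $e^u1\{T_0\ge u\}\,e^\ell1\{T_j\ge\ell\}$. Hence, $m_0$-almost surely,
\[
B_{10}=\tilde V(T_0)\,W,\qquad W=\mu^{-1}\#\{j\ge1:T_j\ge\ell\},
\]
where $\tilde V$ is defined from $\tilde\nu$ and satisfies $V(t-\eta)\le\tilde V(t)\le e^\eta V(t)$. The count is binomial with mean $\mu$. Put $\tau=\max(y,t)\ge1$ and $v=\eta\tau/y\ge\eta$. For large $n$, Chernoff's bound gives
\[
m_0(|W-1|\ge v)\le2e^{-\mu v^2/(2+v)}\le2e^{-\tau/(3\eta)}\le\tfrac\eta2e^{-\tau}.
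\]
Therefore
\[
m_0\{B_{10}>(1+v)\tilde V(t+\eta)\}\le e^{-t}(e^{-\eta}+\eta/2)\le e^{-t},
\]
which proves the upper bound in (\ref{sand}). The lower bound is trivial for $t<\eta$. For $t\ge\eta$ it follows from the case $v=\eta$ and the independence of $T_0$ and $W$:
\[
m_0\{B_{10}\ge(1-\eta)\tilde V(t-\eta)\}\ge e^{\eta-t}(1-\eta/2)>e^{-t}.\qedhere
\]
\end{proof}

\section{Validity and Limits of the Bound}

This section gives the inequalities behind the lower half of Theorem \ref{main}. They also show when the logarithm can be removed, and how closely a single Bayes factor can follow the ARLB.

\begin{definition}
A problem has \emph{local dimension} $q$ if it satisfies the following strengthening of (C1).
\begin{itemize}
\item[(C1$'$)] For $0<\eps\le r\le1$, the set $\{P\in\cP:h(P)\le r\}$ is covered by at most $A(r/\eps)^q$ closed Hellinger balls of radius $\eps$.
\end{itemize}
\end{definition}

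We verified (C1$'$) for the normal mean in Section \ref{normal}. The first lemma passes from Type II errors to Bayes factors. A related identity between power and average Bayes factors is discussed by Bayarri et al.\ (2016).

\begin{lemma}\label{link}
Under (C4), for $y\ge1$ and $r>0$,
\[
e^{-y}Q(y)\,(1+y/s)(1-e^{-r})\le F(y+r).
\]
\end{lemma}

\begin{proof}
If $s<\infty$, differentiating (C4) gives $te^{-t}Q(t)\le sF(t)$ for almost all $t>1$. Let $t\downarrow y$. Since $Q$ is nondecreasing, $F(y)\ge(y/s)e^{-y}Q(y)$, and this is trivially true for $s=\infty$. Monotonicity also gives $F(y+r)-F(y)\ge e^{-y}Q(y)(1-e^{-r})$. Add the two inequalities.
\end{proof}

The next lemma is a version of the Le Cam--Birg\'e test between a point and a ball. We include the argument, which follows Birg\'e (2013), because we need the coefficient of $nh_1^2$ to be exactly one.

\begin{lemma}\label{test}
Let $P_1$ be a law with $h_1=h(P_1)\ge\eps>0$, and put $\kappa=n(h_1^2-12\eps h_1)$. For every $\alpha>0$ there is a test with Type I error at most $\alpha$ whose Type II error is at most $e^{-\kappa}/\alpha$ at every $P\in\cP$ with $h(P,P_1)\le\eps$.
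\end{lemma}

\begin{proof}
Let $f_0,f_1,f$ be densities of $P_0,P_1,P$. Put $w=\eps/h_1$ and $\xi=(1-w)\sqrt{f_1}+w\sqrt{f_0}$. Let $\psi=\sqrt{f_0}/\xi$ where $f_0>0$, and $\psi=0$ elsewhere. Then $0\le\psi\le1/w$ and
\[
E_{P_0}(1/\psi)=\int\xi\sqrt{f_0}=1-h_1^2/2+\eps h_1/2 .
\]
We have $\|\sqrt f-\xi\|_2\le\eps+wh_1=2\eps$ and $h(P)\ge h_1-\eps$. Writing $f=2\xi\sqrt f-\xi^2+(\sqrt f-\xi)^2$, we get
\begin{align*}
E_P\psi&\le2\rho(P,P_0)-\int\xi\sqrt{f_0}+4\eps^2/w\\
&\le1-(h_1-\eps)^2+h_1^2/2+4\eps h_1\le1-h_1^2/2+6\eps h_1 .
\end{align*}
Both expectations are thus at most $e^{-\kappa/(2n)}$. Reject when $\prod_i\psi(X_i)<\alpha e^{\kappa/2}$, and apply Markov's inequality to each error.
\end{proof}

\begin{lemma}\label{power}
Assume (C2) and (C3). Assume either (C1), and put $x=t+a\log n$, or (C1$'$), and put $x=t$. For each $\zeta\in(0,1]$ there are $C$ and $n_0$, depending only on $\zeta,q,A,K$, such that
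\[
F(t)\le n^{-a}\{(1+\zeta)^{3a}Kx^a+C\}\qquad(n\ge n_0,\ 1\le t\le\sqrt n).
\]
\end{lemma}

\begin{proof}
For integers $k\ge14$ let
\[
\cP_k=\{P\in\cP:\ h(P)\le1,\ k-1<\sqrt n\,h(P)\le k\}.
\]
In both cases $\cP_k$ is covered by at most $Ak^qe^{x-t}$ balls of radius $\eps=n^{-1/2}$, each of which meets $\cP_k$. Their centers satisfy $\sqrt n\,h_1\ge k-2$, so $\kappa\ge(k-14)^2$. Apply Lemma \ref{test} to each ball with $\alpha=e^{-x}/(Ak^{q+2})$. Reject if any of these tests rejects, or if the test in (C2) does. For large $n$ the Type I error is at most
\[
e^{-t}\sum_{k\ge14}k^{-2}+Ae^{-n/A}\le e^{-t}.
\]
So $F(t)$ is at most the average Type II error of this test.

Let $R=\max\{13,(1+\zeta)\sqrt x\}$, and take $n$ so large that $R^2/n\le\zeta$. By (\ref{hD}) and (C3), the alternatives with $\sqrt n\,h\le R$ have prior mass at most
\[
K(1+\zeta)^aR^qn^{-a}\le Kn^{-a}\{(1+\zeta)^{3a}x^a+2^a13^q\}.
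\]
Every other alternative with $h\le1$ lies in some $\cP_k$ with $k>R$. For such $k$ we have $x\le k^2/(1+\zeta)^2$ and $\Pi(\cP_k)\le K(2k^2/n)^a$. These alternatives contribute at most
\[
n^{-a}\sum_{k\ge14}K(2k^2)^aAk^{q+2}\exp\left\{\frac{k^2}{(1+\zeta)^2}-(k-14)^2\right\},
\]
and the series converges. The alternatives with $h>1$ contribute at most $Ae^{-n/A}=O(n^{-a})$.
\end{proof}

\begin{theorem}\label{local}
Assume (C1$'$) and (C2)--(C4). There is $c_0>0$, depending only on $q,A,K$, such that for large $n$ and $1\le y\le n^{1/6}$,
\[
B(p)\ge c_0\,p\,(1+y/s)\,(n/y)^{q/2}.
\]
If also $y\to\infty$, then $c_0$ may be replaced by $(1-o(1))/K$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{link} and \ref{power} with $x=t=y+r$. For the first claim take $r=\zeta=1$. For the second let $n,y\to\infty$, and then $r\to\infty$ and $\zeta\to0$.
\end{proof}

\begin{remark}
At fixed $p$, Theorem \ref{local} improves on the ARLB by a factor of order $(\log n)^{q/2}$. Take $q\ge2$, $K=K_q$, $s=s_q$ and $y\to\infty$. The bound is then equivalent to
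\[
p\,\Gamma(a)\,y^{1-a}n^a\sim n^{q/2}\exp\{-\chi^2_p(q)/2\},
\]
which is BIC. The normal mean with the intrinsic prior has $B(p)=(1+2n)^a\exp\{-n\chi^2_p(q)/(1+2n)\}$, asymptotically $2^{q/2}$ times as large. The same argument thus leads to BIC from the local dimension and to the ARLB from the global dimension.
\end{remark}

The least favorable problem in Theorem \ref{main} changes with $p$. This cannot be avoided, and we can find the order of the cost of using one problem for all $p$.

\begin{theorem}\label{envelope}
Fix $q,A,K$. As $n\to\infty$, with the infimum taken over all problems satisfying (C1)--(C3),
\[
\inf\ \sup_{1/n\le p\le1/e}\frac{B(p)}{O_L(p,q,n)}\ \asymp\ \log\log n .
\]
\end{theorem}

\begin{proof}
For $1\le t\le\log n$ we have $O_L(e^{-t},q,n)\asymp te^{-t}(n/\log n)^a$. If the supremum equals $S<\infty$, then for a constant $c_1>0$,
\[
F(\log n)\ge\int_1^{\log n}\frac{e^{-t}}{B(e^{-t})}\,dt\ge\frac{c_1}S\left(\frac{\log n}n\right)^a\log\log n .
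\]
Lemma \ref{power} gives $F(\log n)=O((\log n/n)^a)$, which proves the lower bound.

For the upper bound use Lemma \ref{build} with $y=\log n$, so that $\ell\sim a\log n$. Put $c=K(\ell/n)^a/(e+\log y)$. Let $\nu$ have an atom of mass $ce$ at $0$ and density $c(u^{-1}-u^{-2})$ on $(1,y]$. Its total mass is at most $K(\ell/n)^a$, so (\ref{budget}) holds. Here $V=ce$ on $[0,1]$ and $V(t)=ce^t/t$ on $[1,y]$. By (\ref{sand}), $B(e^{-t})\le(1+o(1))\,te^{-t}/c$ uniformly on $[1,y]$.
\end{proof}

\section{Final Comments}

Each part of the ARLB has a counterpart in Theorem \ref{main}. The factor $-\log p$ comes from the shape condition. The exponent $q/2$ comes from the prior mass near the null. The term $q\log n$ is the cost of searching a model of dimension $q$. For $q\ge2$, the constant $\Gamma(q/2)$ equals $1/(s_qK_q)$, the value supplied by the normal model and its intrinsic prior. Any larger asymptotic bound than (\ref{sharp}) requires more information about the problem, such as its local dimension.

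The results are asymptotic, and Table \ref{tab} is not a finite-sample guarantee. They do not cover nuisance parameters. The lower bounds also require a test statistic that orders the samples as the Bayes factor does. The problems attaining the exact constant are nonregular and depend on $n$ and $p$, although Theorem \ref{fixed} shows that the rate in $n$ is attained by a fixed problem with normal data. Finally, we have proved sharpness under (C4). We do not know whether the bound can be raised on the smaller class where the failure rate decreases on the whole half-line.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Aust, F., Pawel, S. and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.

Bayarri, M. J., Benjamin, D. J., Berger, J. O. and Sellke, T. M. (2016). Rejection odds and rejection ratios. \emph{J. Math. Psychol.} 72, 90--103.

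Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis: the irreconcilability of $P$ values and evidence. \emph{J. Amer. Statist. Assoc.} 82, 112--122.

Betancourt, F., Clare, R. and Pericchi, L. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.

Birg\'e, L. (2013). Robust tests for model selection. \emph{IMS Collections} 9, 47--64.

Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30, 605--651.

Edwards, W., Lindman, H. and Savage, L. J. (1963). Bayesian statistical inference for psychological research. \emph{Psychol. Rev.} 70, 193--242.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

Good, I. J. (1992). The Bayes/non-Bayes compromise: a brief review. \emph{J. Amer. Statist. Assoc.} 87, 597--606.

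Held, L. and Ott, M. (2018). On $p$-values and Bayes factors. \emph{Annu. Rev. Stat. Appl.} 5, 393--419.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

Kline, B. (2022). Bayes factors based on $p$-values and sets of priors with restricted strength. \emph{Amer. Statist.} 76, 203--213.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

McVinish, R., Rousseau, J. and Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. \emph{Scand. J. Statist.} 36, 337--354.

P\'erez, M. E. and Pericchi, L. R. (2014). Changing statistical significance with the amount of information: the adaptive $\alpha$ significance level. \emph{Statist. Probab. Lett.} 85, 20--24.

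Pericchi, L. R. and P\'erez, M. E. (2017). Converting $p$-values in adaptive robust lower bounds of posterior probabilities to increase the reproducible scientific ``findings''. arXiv:1711.06219.

Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. \emph{Sankhy\=a A} 27, 347--356.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6, 461--464.

Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of $p$ values for testing precise null hypotheses. \emph{Amer. Statist.} 55, 62--71.

V\'elez, D., P\'erez, M. E. and Pericchi, L. R. (2022). From $p$-values to posterior probabilities of hypothesis. arXiv:2202.06864.

Velidi, P. et al. (2025). Generalized Jeffreys's approximate objective Bayes factor. arXiv:2510.10358.

Vovk, V. (1993). A logic of probability, with application to the foundations of statistics. \emph{J. Roy. Statist. Soc. B} 55, 317--351.

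Wagenmakers, E.-J. (2022). Approximate objective Bayes factors from $p$-values and sample size: the $3p\sqrt n$ rule. PsyArXiv.

\endgroup

\appendix
\section{The function $\underline B_n(p)$}

We prove Theorem \ref{main}. All estimates are uniform in the stated range of $y$. The chi-square tail gives $\chi^2_p(q)=2y+O(1+\log y)$, so the bracket in (\ref{sharp}) is equivalent to $n/L$. We must show that
\begin{equation}\label{goal}
\underline B_n(p)\sim K^{-1}p\,(1+y/s)(n/L)^a .
\end{equation}

\paragraph{Lower bound.} Fix $r>0$ and $\zeta\in(0,1]$. For every problem in the class, Lemmas \ref{link} and \ref{power} give
\[
B(p)\ge\frac{p\,(1+y/s)(1-e^{-r})\,n^a}{(1+\zeta)^{3a}K(L+r)^a+C}.
\]
Since $L\ge a\log n$, it suffices to let $n\to\infty$, and then $r\to\infty$ and $\zeta\to0$.

\paragraph{Upper bound for $s=\infty$.} In Lemma \ref{build} let $\nu$ be an atom at $y-2\eta$ of mass $K\{(y-2\eta+\ell)/n\}^a$. By (\ref{ell}) and (\ref{sand}), $Q(y)\ge(1-o(1))e^yK(L/n)^a$, as required.

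\paragraph{Upper bound for $s<\infty$.} We use an exponent slightly below $s$, so that (C4) survives the errors in (\ref{sand}). Put
\[
\sigma=s-(\log n)^{-2},\qquad u_0=1-\log(1+1/\sigma),\qquad G(t)=t^\sigma+\sigma t^{\sigma-1},
\]
\[
c=Kn^{-a}\min_{1\le t\le y}\frac{(t+\ell-1)^a}{G(t)} .
\]
The point $u_0$ converges to a limit in $(0,1)$. For $t\ge1$ and $\sigma\ge1/2$,
\begin{equation}\label{G}
\frac{G'(t)}{G(t)}=\frac{\sigma(t+\sigma-1)}{t(t+\sigma)}\ge\frac\sigma{t+2}>0 .
\end{equation}
Let $\nu$ have an atom of mass $cG(1)$ at $u_0$ and density $cG'$ on $(1,y]$. The choice of $c$ ensures (\ref{budget}), so Lemma \ref{build} gives a problem satisfying (C1)--(C3). The function $V$ is zero below $u_0$, equals $c\sigma e$ on $[u_0,1]$, and is constant beyond $y$. For $1\le t\le y$, integration gives
\begin{equation}\label{V}
V(t)=c\sigma e^tt^{\sigma-1},\qquad\int_0^te^{-u}V(u)\,du=ct^\sigma .
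\end{equation}
In particular $\log V$ is Lipschitz on $[u_0,\infty)$ with constant at most $s+1$.

\begin{enumerate}
\item \emph{The size of $c$.} By (\ref{G}), the logarithmic derivative of $(t+\ell-1)^a/G(t)$ is at most
\[
\frac a{t+\ell-1}-\frac\sigma{t+2}.
\]
If $s\ge a$ and $\ell\ge3$, this is at most $(\log n)^{-2}/t$, whose integral over $[1,y]$ tends to zero. If $s<a$, the theorem concerns only $y\le\log n$. Then $\ell\sim a\log n$, and the derivative is negative for large $n$ because
\[
(a-\sigma)t\le(a-1+o(1))\log n<\sigma(\ell-1)-2a .
\]
In both cases the minimum defining $c$ is equivalent to the value at $t=y$. By (\ref{ell}), $cG(y)\sim K(L/n)^a$.

\item \emph{The shape condition.} For $1\le t\le y$, (\ref{sand}) and (\ref{V}) give
\begin{align*}
F(t)&\ge(1-\eta)e^{-2\eta}\int_0^{t-2\eta}e^{-u}V(u)\,du\\
&\ge(1-\eta)e^{-2\eta}\{ct^\sigma-2\eta e^{2\eta-t}V(t)\}=(1-O(\eta))\,ct^\sigma,
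\end{align*}
and $te^{-t}Q(t)\le(1+O(\eta))\,\sigma ct^\sigma$. For $t=zy$ with $z>1$ we have $F(t)\ge F(y)$ and
\[
te^{-t}Q(t)\le e^\eta z(1+\eta z)e^{-(z-1)y}\,\sigma cy^\sigma\le e^\eta(1+2\eta)\,\sigma cy^\sigma,
\]
since $y\ge1$, $ze^{1-z}\le1$ and $z^2e^{1-z}\le2$. Recall that $\eta=(\log n)^{-3}$. For large $n$ and almost all $t\ge1$ we obtain
\begin{equation}\label{slack}
tF'(t)\le(1+O(\eta))\,\sigma F(t)\le\{s-\tfrac12(\log n)^{-2}\}F(t).
\end{equation}
As $F$ is absolutely continuous, this implies (C4).

\item \emph{The Bayes factor.} For large $n$, $y-2\eta\ge u_0$. Hence
\[
e^{-y}Q(y)\ge(1-O(\eta))\,c\sigma y^{\sigma-1}=(1-O(\eta))\frac{cG(y)}{1+y/\sigma}\sim\frac{K(L/n)^a}{1+y/s}.
\]
\end{enumerate}
This proves (\ref{goal}). \qed

\begin{remark}
In these problems $F\le\nu[0,y]=o((\log n)^{-2})$. For $s=1$, (\ref{slack}) therefore shows that the cumulative hazard $\Lambda=-\log(1-F)$ satisfies $t\Lambda'(t)\le\Lambda(t)$ for almost all $t\ge1$. This is the consequence of a decreasing failure rate that yields the Robust Lower Bound, through $F'=\Lambda'e^{-\Lambda}\le1/(et)$. So Theorem \ref{main} with $s=1$ remains true if (C4) is strengthened to this inequality.
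\end{remark}

\section{The Bayes factor for one nonzero mean among many}

We prove Theorem \ref{fixed}. The truncation is the standard one for sparse Gaussian mixtures and for the random energy model (Ingster and Suslina, 2003; Bovier, Kurkova and L\"owe, 2002).

Put $z=\sqrt{q\log n}$ and $k_n=K^{-1}(4n/z^2)^a$. Then $k_ne^{-z^2/2}\to0$ and $\log k_n\sim z^2/2$. Under $H_0$,
\[
k_nB_{10}=\sum_kw_kR_k,\qquad w_k=k_n\pi_k,\qquad R_k=e^{\lambda_kZ_k-\lambda_k^2/2},
\]
where the $Z_k$ are independent standard normals and $\lambda_k=\sqrt n\,\theta_k=z(k_n/k)^{1/q}$. We use the identity $E[R_k1\{Z_k\le b\}]=\Phi(b-\lambda_k)$. Fix $\zeta\in(0,1)$ and split the sum into three parts.

\begin{enumerate}
\item \emph{$k\le(1-\zeta)k_n$.} With probability at least $1-k_ne^{-z^2/2}\to1$, all these $Z_k$ are at most $z$. Since $w_k\le(k_n/k)^2/k_n$, the expectation of this part on that event is at most
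\[
\sum_{k\le(1-\zeta)k_n}w_k\Phi(z-\lambda_k)\le\sup_{r\ge1/(1-\zeta)}r^2\exp\{-\tfrac12z^2(r^{1/q}-1)^2\}\to0 .
\]
So this part tends to zero in probability.

\item \emph{$(1-\zeta)k_n<k<(1+\zeta)k_n$.} This part is nonnegative, and its expectation tends to $2\zeta/(1-\zeta^2)$.

\item \emph{$k\ge(1+\zeta)k_n$.} Here $w_k\le1/k_n$, and $\sum w_k$ is at most $1$ and tends to $1/(1+\zeta)$. Put $b=z(1+\zeta)^{-1/q}+\sqrt z$ and $R_k'=R_k1\{Z_k\le b\}$. Then $E\sum w_k(R_k-R_k')\le\Phi(-\sqrt z)\to0$. Also $R_k'\le e^{b^2/2}$ and $ER_k'\le1$, so
\[
\operatorname{Var}\sum w_kR_k'\le e^{b^2/2}\sum w_k^2\le e^{b^2/2}/k_n\to0,
\]
because $b^2/z^2\to(1+\zeta)^{-2/q}<1$. So this part tends to $1/(1+\zeta)$ in probability.
\end{enumerate}

Apply Markov's inequality to the second part and let $\zeta\to0$. This gives $k_nB_{10}\to1$ in probability. Every fixed quantile of $k_nB_{10}$ then tends to $1$, so $B(p)\sim k_n$. \qed

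\end{document}
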